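# Convergent frugal splitting algorithms with minimal lifting are nonexpansive in a suitable metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting algorithms with fixed scalar coefficients are considered for sums of $m\geq2$ maximally monotone operators and finitely many cocoercive operators, each activated once per iteration. It is shown that, if such an algorithm stores the minimal number $m-1$ of vectors and converges on every solvable problem, then it is nonexpansive in an explicit metric, so that its underrelaxations are averaged. All convergent algorithms of this kind are determined. For every $m$, the conclusion is shown to fail when $m$ vectors are stored.

## 1 Introduction

The usual way to prove that a splitting algorithm converges is to find a metric in which its iteration operator is averaged [5, 10, 11]. Glaudin [13] develops this method for compositions and variable metrics. He derives from it a forward-backward algorithm in which underrelaxation takes the step size beyond its classical bound. Such results give sufficient conditions. They do not tell whether the method misses convergent algorithms, or whether its bounds belong to the algorithms or only to the proofs. We study these questions for the inclusion
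$$0\in\sum_{i=1}^mA_ix+\sum_{j=1}^pB_jx,\tag{1}$$
where $m\geq2$, the $A_i$ are maximally monotone, and the $B_j$ are cocoercive.

We consider *frugal* algorithms, which activate each operator once per iteration and combine the results with fixed scalar coefficients. The number of stored vectors, called the lifting, is at least $m-1$ [15, 16, 19]. For $m=2$ and $p=0$, Ryu [19] proved that Douglas–Rachford splitting is the only convergent frugal algorithm with minimal lifting. For more operators, large families have been built [4, 7, 15, 21], and Åkerman, Chenchene, Giselsson, and Naldi [1] characterized the algorithms with minimal lifting *whose operator is assumed to be averaged*. Sharp parameter regions for variants of the two-operator method appear in [8, 17, 20]. To our knowledge, it has remained open for $m\geq3$ whether the averagedness assumption excludes convergent algorithms.

The aim of this paper is to classify the frugal algorithms with minimal lifting without any such assumption. We prove that bounded orbits on linear problems in $\mathbb R^4$ already force nonexpansiveness, in one explicit metric, on all problems in all Hilbert spaces. We then give a necessary and sufficient condition for convergence in terms of the coefficients, which extends Ryu's theorem to any number of operators. Finally, we construct a convergent frugal algorithm with lifting $m$ which, on a suitable problem, is not quasinonexpansive in any norm.

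Section 2 contains the definitions and preliminary facts. The classification is proved in Section 3, and its consequences are drawn in Section 4. Section 5 treats algorithms with one additional variable.

## 2 Notation and background

The symbol $\mathcal H$ denotes a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$, and $\rightharpoonup$ denotes weak convergence. We follow [5] for monotone operators and write $J_A=(\mathrm{Id}+A)^{-1}$. The space $\mathbb C^k$ is identified with $\mathbb R^{2k}$ through $\langle x\mid u\rangle=\operatorname{Re}x^*u$, and $\mathrm i$ is the imaginary unit.

Real matrices act on tuples of vectors by linear combination. Thus, if $q\in\mathbb R^m$, $x\in\mathcal H^m$, and $a\in\mathcal H$, then $q^\top x=\sum_iq_ix_i$ and $qa=(q_ia)_{1\leq i\leq m}$. The canonical basis vectors are $e_i$, the vector of ones is $\mathbf 1$, the Loewner order is $\succcurlyeq$, and
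$$\mathcal Y=\{y\in\mathcal H^m\mid \mathbf 1^\top y=0\}.$$

A *metric* is a bounded, self-adjoint, strongly positive operator $U$, and $\|y\|_U^2=\langle Uy\mid y\rangle$. The relaxations of an operator $T$ are $T_\lambda=\mathrm{Id}+\lambda(T-\mathrm{Id})$. For $\alpha\in\,]0,1]$, $T$ is $\alpha$-averaged if $T_{1/\alpha}$ is nonexpansive. It is quasinonexpansive if $\|Tz-\bar z\|\leq\|z-\bar z\|$ for every $z$ and every $\bar z\in\operatorname{Fix}T$.

Integers $m\geq2$ and $p\geq0$ and numbers $\beta_1,\dots,\beta_p>0$ are fixed. A *problem* is an instance of (1) on some $\mathcal H$, where each $A_i$ is maximally monotone and each $B_j\colon\mathcal H\to\mathcal H$ is $\beta_j$-cocoercive.

**Definition 1.** A *frugal scheme with lifting $d$* acts on $z\in\mathcal H^d$ as follows.

- It evaluates each of $J_{\gamma_1A_1},\dots,J_{\gamma_mA_m},B_1,\dots,B_p$ once, in a prescribed order. Each argument is a linear combination of $z_1,\dots,z_d$ and of the values returned earlier.
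- It forms $Tz\in\mathcal H^d$ and an output $Sz\in\mathcal H$ by linear combinations of $z_1,\dots,z_d$ and of all the returned values.

The order, the step sizes $\gamma_i>0$, and the real coefficients depend neither on $\mathcal H$ nor on the problem.

The scheme is *consistent* if, for every problem, $S$ maps $\operatorname{Fix}T$ into the solution set, and $\operatorname{Fix}T\neq\varnothing$ whenever a solution exists. It is *convergent* if it is consistent and, for every problem that has a solution, every orbit $(T^nz)_{n\in\mathbb N}$ converges weakly to a point in $\operatorname{Fix}T$.

**Lemma 1** [5, Lemma 2.47]. *Let $(y_n)$ be a sequence and $C$ a nonempty set in a Hilbert space. Suppose that $(\|y_n-y\|)$ converges for every $y\in C$ and that every weak sequential cluster point of $(y_n)$ is in $C$. Then $(y_n)$ converges weakly to a point in $C$.*

**Lemma 2** [5, Theorem 5.15]. *Let $T$ be a nonexpansive operator on a Hilbert space with $\operatorname{Fix}T\neq\varnothing$, and let $\lambda\in\,]0,1[$. Then every orbit of $T_\lambda$ converges weakly to a point in $\operatorname{Fix}T$.*

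The next statement is the matrix form of Herglotz's theorem, with the density of the spectral measure written as a Gram matrix.

**Lemma 3** [9, Section 11.8]. *Let $(\Gamma_k)_{k\in\mathbb Z}$ be real $r\times r$ matrices such that every block matrix $[\Gamma_{k-l}]_{0\leq k,l\leq n}$ is symmetric positive semidefinite. Then there exist a finite positive measure $\nu$ on the unit circle and bounded measurable $\mathbb C^r$-valued functions $\hat v_1,\dots,\hat v_r$ such that $(\Gamma_k)_{st}=\int\zeta^k\,\hat v_t(\zeta)^*\hat v_s(\zeta)\,d\nu(\zeta)$ for all $k,s,t$.*

**Lemma 4.** *Let $x,u\in\mathbb C^k$ and $\beta>0$.*

(i) *If $\langle x\mid u\rangle\geq0$, then $(x,u)$ lies in a complex subspace which is the graph of a maximally monotone operator. If $\langle x\mid u\rangle>0$, this operator can be chosen to be a strongly monotone linear map.*

(ii) *If $\langle x\mid u\rangle\geq\beta\|u\|^2$, then $u=Bx$ for some complex-linear $\beta$-cocoercive map $B$.*

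*Proof.* If $\|s\|\leq\|r\|$, the matrix $R=sr^*/\|r\|^2$ (with $R=0$ if $r=0$) satisfies $Rr=s$ and $\|R\|\leq1$. Moreover, $\|R\|<1$ if $\|s\|<\|r\|$.

(i): Take $r=x+u$ and $s=x-u$. The graph $\{(v+Rv,v-Rv)\mid v\in\mathbb C^k\}$ contains $(x,u)$, and $\langle v+Rv\mid v-Rv\rangle=\|v\|^2-\|Rv\|^2$. Maximality follows from Minty's theorem. If $\|R\|<1$, the operator is $(\mathrm{Id}-R)(\mathrm{Id}+R)^{-1}$, which is strongly monotone.

(ii): Take $r=x$, $s=x-2\beta u$, and $B=(\mathrm{Id}-R)/(2\beta)$. ∎

The following normal form is known in closely related settings [1, 15, 16, 19]. We prove it to show that it uses only consistency. The $A_i$ are numbered in their order of evaluation.

**Proposition 1.** *A consistent frugal scheme has lifting $d\geq m-1$. If $d=m-1$, then, after a linear bijection $y=Nz$ of $\mathcal H^{m-1}$ onto $\mathcal Y$, it takes the form*
$$Ty=y-Wx,\quad\text{where}\quad y=u+Kx+Hb,\quad u_i\in A_ix_i,\quad b_j=B_j(q_j^\top x).\tag{2}$$
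*Here $K,W\in\mathbb R^{m\times m}$, the matrix $H$ has columns $h_1,\dots,h_p\in\mathbb R^m$, the vectors $q_1,\dots,q_p$ are in $\mathbb R^m$, and*
$$\begin{cases}K\text{ is lower triangular},\quad K_{ii}=1/\gamma_i,\quad \mathbf 1^\top K\mathbf 1=0,\\ \ker W=\ker W^\top=\mathbb R\mathbf 1,\\ \mathbf 1^\top h_j=\mathbf 1^\top q_j=1,\quad\text{and}\quad h_{j,i}\,q_{j,l}=0\ \text{ if }l\geq i.\end{cases}\tag{3}$$
*Conversely, all data satisfying (3) define through (2) a consistent frugal scheme with lifting $m-1$ and output $x_1$.*

*Proof.* Let $x_i$ be the value returned by $J_{\gamma_iA_i}$ and write its argument as $x_i+\gamma_iu_i$, so that $u_i\in A_ix_i$. Let $b_j$ be the value of $B_j$ at its argument $\xi_j$. There are real matrices such that
$$u=Nz-Kx-Hb,\qquad \xi=Rz+Qx+Eb,\qquad Tz=z+Fz-Vx+V'b.\tag{4}$$
Let $q_j^\top$ be the rows of $Q$. The order of evaluation shows that $K$ is lower triangular with $K_{ii}=1/\gamma_i$, and that $h_{j,i}q_{j,l}=0$ if $l\geq i$.

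Take $\mathcal H=\mathbb R$ and set $\mathcal F=\{(z,x,b)\mid Fz-Vx+V'b=0\}$. Let $(z,x,b)\in\mathcal F$, define $u$ and $\xi$ by (4), and let $\bar x$ be the corresponding output. For small $s_i,t_j\geq0$, consider the problem
$$A_i\colon\tau\mapsto u_i+s_i(\tau-x_i),\qquad B_j\colon\tau\mapsto b_j+t_j(\tau-\xi_j).$$
By induction along the order of evaluation, the scheme started at $z$ returns $x$ and $b$. Hence $z\in\operatorname{Fix}T$, and $\bar x$ solves all these problems. Varying $s_i$ and $t_j$ gives
$$x=\mathbf 1\bar x,\qquad \xi=\mathbf 1\bar x,\qquad \mathbf 1^\top u+\mathbf 1^\top b=0.\tag{5}$$

Next, take any $(\bar x,u,b)$ such that $\mathbf 1^\top u+\mathbf 1^\top b=0$. The problem with $A_i\colon\tau\mapsto u_i+\tau-\bar x$ and $B_j\equiv b_j$ has the unique solution $\bar x$. It therefore has a fixed point $z$, and (5) yields
$$(z,\mathbf 1\bar x,b)\in\mathcal F\quad\text{and}\quad Nz=u+K\mathbf 1\bar x+Hb.\tag{6}$$
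For $\bar x=0$ and $b=0$, this shows that $N(\ker F)\supset\mathbf 1^\perp$. Hence $d\geq m-1$.

If $d=m-1$, then $F=0$ and $N$ is a bijection onto $\mathbf 1^\perp$. By (5) and (6), $\mathcal F=\mathbb R^d\times\mathbb R\mathbf 1\times\mathbb R^p$. Thus $V'=0$ and $\ker V=\mathbb R\mathbf 1$. Now (5) gives $R=0$, $E=0$, $Q\mathbf 1=\mathbf 1$, $H^\top\mathbf 1=\mathbf 1$, and $\mathbf 1^\top K\mathbf 1=0$. We obtain (2) and (3) with $W=NV$.

Conversely, under (3), the relations in (2) have a unique solution, computed successively by
$$x_i=J_{\gamma_iA_i}\Big(\gamma_i\Big(y_i-\sum_{l<i}K_{il}x_l-\sum_jh_{j,i}B_j(q_j^\top x)\Big)\Big).\tag{7}$$
If $Ty=y$, then $x=\mathbf 1\bar x$, and adding the rows of $y=u+Kx+Hb$ shows that $\bar x$ solves (1). If $\bar x$ solves (1), choose $u_i\in A_i\bar x$ and $b_j=B_j\bar x$ with total sum zero. Then $u+K\mathbf 1\bar x+Hb$ lies in $\mathcal Y$ and is a fixed point. ∎

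We call (2)–(3) a *minimal scheme*. Its relaxation $T_\lambda$, $\lambda>0$, is the minimal scheme in which $W$ is replaced by $\lambda W$. By (7), the triple $(x,u,b)$ is a Lipschitz function of $y$.

**Lemma 5.** *In a minimal scheme, suppose that $y_n\rightharpoonup\bar y$ and $Ty_n-y_n\to0$. Then $\bar y\in\operatorname{Fix}T$, and the triples $(x_n,u_n,b_n)$ associated with $y_n$ converge weakly to the triple associated with $\bar y$.*

*Proof.* The triples are bounded. Let $(x,u,b)$ be the weak limit of a subsequence. Since $Wx_n\to0$, (3) gives
$$x_{n,i}-x_{n,1}\to0,\qquad q_j^\top x_n-x_{n,1}\to0,\qquad \mathbf 1^\top u_n+\mathbf 1^\top b_n=-\mathbf 1^\top Kx_n\to0.$$
Hence $\sum_i\langle x_{n,i}\mid u_{n,i}\rangle+\sum_j\langle q_j^\top x_n\mid b_{n,j}\rangle$ tends to $0$, which is also the value of this expression at $(x,u,b)$. We can therefore pass to the limit in the monotonicity inequality of the product of all the $A_i$ and $B_j$. By maximality, $u_i\in A_ix_i$ and $b_j=B_j(q_j^\top x)$. Thus $(x,u,b)$ is the unique triple associated with $\bar y$, and $Wx=0$. ∎

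With a minimal scheme we associate the matrix
$$M=K+K^\top-W-\sum_{j=1}^p\frac{(q_j-h_j)(q_j-h_j)^\top}{2\beta_j}.\tag{8}$$

**Lemma 6.** *Suppose that $W=W^\top\succcurlyeq0$. Then $U=W|_{\mathcal Y}$ is a metric on $\mathcal Y$. For all $x,u\in\mathcal H^m$ and $b\in\mathcal H^p$ such that $y=u+Kx+Hb\in\mathcal Y$,*
$$\begin{aligned}\|y\|_{U^{-1}}^2-\|y-Wx\|_{U^{-1}}^2={}&\langle x\mid Mx\rangle+2\sum_i\langle x_i\mid u_i\rangle+2\sum_j\big(\langle q_j^\top x\mid b_j\rangle-\beta_j\|b_j\|^2\big)\\&+2\sum_j\beta_j\Big\|b_j-\frac{(q_j-h_j)^\top x}{2\beta_j}\Big\|^2.\end{aligned}\tag{9}$$

*Proof.* The first claim follows from $\ker W=\mathbb R\mathbf 1$. The left-hand side of (9) equals $2\langle x\mid y\rangle-\langle x\mid Wx\rangle$. Substitute $y=u+Kx+Hb$ and complete the square in each $b_j$. ∎

## 3 Main results

Our first theorem shows that the existence of a metric is necessary for convergence.

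**Theorem 1.** *For a minimal scheme, the following are equivalent:*

(i) *The orbits of $T$ are bounded for every problem on $\mathbb R^4$ in which all the operators are linear maps and the $A_i$ are strongly monotone.*

(ii) *$W=W^\top\succcurlyeq0$ and $M\succcurlyeq0$.*

(iii) *For every problem, $U=W|_{\mathcal Y}$ is a metric and $T$ is nonexpansive for $\|\cdot\|_{U^{-1}}$.*

(iv) *For every $\lambda\in\,]0,1[$, the scheme $T_\lambda$ is convergent.*

*In particular, every convergent minimal scheme has these properties. If $p=0$, then $\mathbb R^4$ can be replaced by $\mathbb R^2$ in* (i).

*Proof.* (ii)⇒(iii): Apply (9) to the difference of the data associated with two points of $\mathcal Y$. Every term on the right-hand side is nonnegative.

(iii)⇒(i): For a linear problem, $T0=0$.

(iii)⇒(iv): Lemma 2.

We now assume (i) or (iv), and derive (ii) in three steps.

*Step 1: An infeasible system.* We claim that there is no $(\sigma,x,b)\in\mathbb C\times(\mathbb C^2)^m\times(\mathbb C^2)^p$ such that $\operatorname{Re}\sigma\leq1/2$ and
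$$(\forall i)\ \ \langle x_i\mid(\sigma Wx-Kx-Hb)_i\rangle>0,\qquad(\forall j)\ \ \langle q_j^\top x\mid b_j\rangle\geq\beta_j\|b_j\|^2.\tag{10}$$
Suppose that there is one. The inequalities involving $\sigma$ are strict, so we may assume that $\operatorname{Re}\sigma<1/2$ and $\sigma\neq0$. If $x=\mathbf 1\bar x$, adding the first group of inequalities gives $\sum_j\langle\bar x\mid b_j\rangle<0$, which contradicts the second group. Hence $y=\sigma Wx$ is a nonzero element of $\mathcal Y$.

Lemma 4 provides complex-linear maps $A_i$ and $B_j$, respectively strongly monotone and $\beta_j$-cocoercive, such that $A_ix_i=(y-Kx-Hb)_i$ and $B_j(q_j^\top x)=b_j$. For this problem, $T$ is complex-linear and
$$T_\lambda y=y-\lambda Wx=(1-\lambda/\sigma)y.\tag{11}$$
We have $|1-\lambda/\sigma|>1$ whenever $\lambda>\max\{0,2\operatorname{Re}\sigma\}$. The orbit of $y$ is therefore unbounded for $\lambda=1$ and for all $\lambda$ near $1$. This contradicts both (i) and (iv).

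*Step 2: $W$ is symmetric.* Taking $b=0$ and $\sigma=\mathrm is$ with $s\to+\infty$ in Step 1, we see that no $x\in\mathbb C^m$ satisfies $\langle x_i\mid\mathrm i(Wx)_i\rangle>0$ for all $i$.

For a real diagonal matrix $D$, let $C(D)$ be the adjugate of $W+D$. By (3), $C(0)=c\mathbf 1\mathbf 1^\top$ with $c\neq0$. Hence, for a dense set of matrices $D$, the inverse $X=(W+D)^{-1}$ exists and has no zero entry. Fix such a $D$. Since $\langle x_i\mid\mathrm i(Dx)_i\rangle=0$, the substitution $x=Xv$ shows that no $v\in\mathbb C^m$ satisfies
$$(\forall i)\quad\langle(Xv)_i\mid\mathrm iv_i\rangle>0.\tag{12}$$
Suppose that $X_{kl}>0>X_{lk}$ for some $k\neq l$. For $\varepsilon>0$, set
$$v_k=1,\qquad v_l=\mathrm i,\qquad v_i=-\mathrm i\varepsilon(X_{ik}+\mathrm iX_{il})\quad(i\neq k,l).$$
The corresponding expressions in (12) are
$$X_{kl}+O(\varepsilon),\qquad -X_{lk}+O(\varepsilon),\qquad \varepsilon(X_{ik}^2+X_{il}^2)+O(\varepsilon^2).$$
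They are all positive for small $\varepsilon$, which is impossible. By density,
$$C_{kl}(D)\,C_{lk}(D)\geq0\quad\text{for all }k,l\text{ and every real diagonal }D.\tag{13}$$

The polynomials $f=C_{kl}$ and $g=C_{lk}$ are affine in each diagonal entry of $D$. Two affine functions on $\mathbb R$ with a nonnegative product are linearly dependent, because every line in $\mathbb R^2$ that avoids the origin contains a point whose coordinates have opposite signs. Thus $f\,\partial_ig=g\,\partial_if$ for every $i$. Since $f(0)=g(0)\neq0$, it follows that $f/g=1$ near $0$. Consequently, $(W+\varepsilon\,\mathrm{Id})^{-1}$ is symmetric for small $\varepsilon>0$, and so is $W$.

*Step 3: The matrix inequalities.* We show that
$$(\forall\tau\leq1/2)(\forall v\in\mathbb R^m)\quad\Delta:=v^\top(\tau W-K)v+\sum_j\frac{\delta_j^2}{4\beta_j}\leq0,\quad\text{where}\quad\delta_j=(q_j-h_j)^\top v.\tag{14}$$
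This gives $M\succcurlyeq0$ for $\tau=1/2$, and $W\succcurlyeq0$ as $\tau\to-\infty$.

Suppose that $\Delta>0$, and fix $\varepsilon>0$ with $p\varepsilon<\Delta$. For $t>0$, define vectors in $\mathbb R^2\subset\mathbb C^2$ by
$$x_i=(v_i,t),\qquad b_j=\Big(\frac{\delta_j}{2\beta_j},\frac{c_j}{t}\Big),\quad\text{where}\quad c_j=\varepsilon+\frac{\delta_j^2}{4\beta_j}-\frac{\delta_j\,q_j^\top v}{2\beta_j}.$$
Set $a_i=\langle x_i\mid(\tau Wx-Kx-Hb)_i\rangle$. Using (3), we find
$$\sum_ia_i=\Delta-p\varepsilon\quad\text{and}\quad\langle q_j^\top x\mid b_j\rangle-\beta_j\|b_j\|^2=\varepsilon-\frac{\beta_jc_j^2}{t^2}.\tag{15}$$
Fix $t$ so large that all these quantities are positive. To contradict Step 1, we must distribute the positive sum $\sum_ia_i$ among its $m$ terms. We do so by small changes of phase.

Define $\Lambda(x)\in\mathbb R^{m\times m}$ by
$$(\Lambda(x)\vartheta)_i=\sum_lW_{il}\langle x_i\mid x_l\rangle(\vartheta_l-\vartheta_i).$$
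This matrix is symmetric by Step 2, and it annihilates $\mathbf 1$. It depends polynomially on $x$ and equals $W$ when all the $x_i$ are the same unit vector. It therefore has rank $m-1$ for a dense set of $x\in(\mathbb R^2)^m$. We perturb $x$ slightly, keeping the left-hand sides of (15) positive, so that $\operatorname{ran}\Lambda(x)=\mathbf 1^\perp$. There is then $\vartheta\in\mathbb R^m$ such that
$$a+\Lambda(x)\vartheta=\bar a\mathbf 1,\quad\text{where}\quad\bar a=\frac1m\sum_ia_i>0.$$
For $s>0$, set $x_l^s=e^{\mathrm i\vartheta_l/s}x_l$ and $\sigma_s=\tau-\mathrm is$. As $s\to+\infty$, we have $x^s\to x$ and
$$\langle x_i^s\mid-\mathrm is(Wx^s)_i\rangle=\sum_lW_{il}\langle x_i\mid x_l\rangle\,s\sin\frac{\vartheta_l-\vartheta_i}{s}\to(\Lambda(x)\vartheta)_i.$$
Hence $\langle x_i^s\mid(\sigma_sWx^s-Kx^s-Hb)_i\rangle\to\bar a$ for every $i$. Thus $(\sigma_s,x^s,b)$ satisfies (10) for large $s$, a contradiction. This proves (ii).

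If $p=0$, we can take $x=v\in\mathbb R^m$ in Step 3. Step 1 is then used only with $\mathbb C$ in place of $\mathbb C^2$. ∎

**Remark 1.** Up to notation, the sufficiency of (ii) is contained in [1]; see also [4, 7, 21] for $p=0$. The new assertion is its necessity. Rotations were used as test problems by Ryu [19]. Step 1 is a frequency-domain test of the kind used in robust control, where the existence of a quadratic metric is in general only sufficient for stability [18]. Inequality (13) is the Rayleigh inequality for stable polynomials [6], and its factorization is used in [2] to study determinantal representations.

Theorem 1 leaves undecided the convergence of the unrelaxed scheme. This is settled by the following notion.

**Definition 2.** A *resonance* of a minimal scheme is a pair $(\sigma,x)\in\mathbb C\times(\mathbb C^m)^m$ such that $\operatorname{Re}\sigma=1/2$, $Wx\neq0$, $Mx=0$, and, with $b_j=(q_j-h_j)^\top x/(2\beta_j)$,
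$$(\forall i)\ \ \langle x_i\mid(\sigma Wx-Kx-Hb)_i\rangle=0,\qquad(\forall j)\ \ \|q_j^\top x\|=\|h_j^\top x\|.\tag{16}$$

For this choice of $b_j$, the last equality is equivalent to $\langle q_j^\top x\mid b_j\rangle=\beta_j\|b_j\|^2$. There is no resonance if $\ker M=\mathbb R\mathbf 1$.

**Theorem 2.** *For a minimal scheme, the following are equivalent:*

(i) *The scheme is convergent.*

(ii) *All orbits converge for every problem on $\mathbb R^{2m}$ whose operators have linear graphs.*

(iii) *$W=W^\top\succcurlyeq0$, $M\succcurlyeq0$, and there is no resonance.*

*In this case, for every solvable problem and along every orbit, the $m$ resolvent values converge weakly to one and the same solution of* (1).

*Proof.* (i)⇒(ii): Such problems have the solution $0$.

(ii)⇒(iii): A linear problem on $\mathbb R^4$ extends to $\mathbb R^{2m}$ by direct sums with zero operators. Theorem 1 therefore gives the matrix conditions. Suppose that $(\sigma,x)$ is a resonance. By Lemma 4, there is a problem on $\mathbb C^m$ with complex-linear graphs for which $y=\sigma Wx\neq0$ satisfies (11). Since $1-1/\sigma$ has modulus $1$ and differs from $1$, the orbit of $y$ does not converge.

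(iii)⇒(i): Consider a solvable problem, an orbit $(y_n)$, and a fixed point $\bar y$. Let $v_n\in\mathcal H^{2m+p}$ be the difference between the data $(y,x,b)$ associated with $y_n$ and with $\bar y$. By Theorem 1, $(v_n)$ is bounded. Moreover, $\|y_n-\bar y\|_{U^{-1}}$ and, for each $k\in\mathbb N$, $\|y_{n+k}-y_n\|_{U^{-1}}$ are nonincreasing in $n$.

After the substitution $u=y-Kx-Hb$, the right-hand side of (9) is a sum of $1+m+2p$ quadratic forms in $(y,x,b)$ with scalar coefficients. Let $\varphi$ be any one of them. All of them are nonnegative at $v_n$ and at $v_{n+k}-v_n$, while the corresponding left-hand sides of (9) tend to $0$. Hence
$$\varphi(v_n)\to0\quad\text{and}\quad(\forall k\in\mathbb N)\ \ \varphi(v_{n+k}-v_n)\to0.\tag{17}$$

Let LIM be a Banach limit. For $k\in\mathbb N$, set $(\Gamma_k)_{st}=\operatorname{LIM}_n\langle v_{n+k,s}\mid v_{n,t}\rangle$ and $\Gamma_{-k}=\Gamma_k^\top$. By shift invariance, the block matrices $[\Gamma_{k-l}]$ are Banach limits of Gram matrices. Lemma 3 thus provides a measure $\nu$ and functions $\hat v=(\hat y,\hat x,\hat b)$. Polarizing (17) gives $\int\zeta^k\varphi(\hat v(\zeta))\,d\nu(\zeta)=0$ for every $k\in\mathbb Z$. Therefore
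$$\varphi(\hat v(\zeta))=0\quad\nu\text{-almost everywhere}.\tag{18}$$
In addition,
$$\int\|(\zeta-1)\hat y+W\hat x\|^2\,d\nu=\operatorname{LIM}_n\|y_{n+1}-y_n+Wx_n\|^2=0.$$

For almost every $\zeta$ such that $W\hat x(\zeta)\neq0$, we thus have $\zeta\neq1$ and $\hat y=\sigma W\hat x$, where $\sigma=1/(1-\zeta)$ has real part $1/2$. The equations (18) then say that $M\hat x=0$, that $\hat b_j=(q_j-h_j)^\top\hat x/(2\beta_j)$, and that (16) holds. The vectors $\hat x_i(\zeta)$ span a complex space of dimension at most $m$, so they form a resonance.

Since there is none, $W\hat x=0$ almost everywhere, and
$$\operatorname{LIM}_n\|y_{n+1}-y_n\|^2=\int\|W\hat x\|^2d\nu=0.$$
As $\|y_{n+1}-y_n\|_{U^{-1}}$ is nonincreasing, $Ty_n-y_n\to0$. Lemmas 1 and 5 now give (i) and the last assertion. ∎

## 4 Applications to relaxation and step size bounds

**Corollary 1.** *The following hold for a minimal scheme:*

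(i) *Let $\alpha\in\,]0,1]$. Then $T$ is, for every problem, $\alpha$-averaged in some metric (which may depend on the problem) if and only if $W=W^\top\succcurlyeq0$ and $M\succcurlyeq(1/\alpha-1)W$.*

(ii) *If $W$ is not symmetric, no relaxation $T_\lambda$ with $\lambda>0$ is convergent.*

(iii) *If some relaxation $T_\lambda$ with $\lambda>0$ is convergent, then*
$$\sum_{i=1}^m\frac1{\gamma_i}>\frac1m\sum_{j=1}^p\frac1{\beta_j}.$$

*Proof.* (i): Apply Theorem 1 to $T_{1/\alpha}$. A linear map which is nonexpansive in some metric has bounded orbits.

(ii): Apply Theorem 1 to $T_\lambda$.

(iii): We may assume that $\lambda=1$. By (3), $q_j$ and $h_j$ have disjoint supports and unit sums. Hence $\|q_j-h_j\|_1\geq2$, and so $\|q_j-h_j\|^2\geq4/m$. Take traces in (8), and use $\operatorname{tr}M\geq0$ and $\operatorname{tr}W>0$. ∎

For two resolvents, only the Davis–Yin algorithm [12] remains.

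**Corollary 2.** *Let $m=2$ and set $\ell=\sum_j1/\beta_j$. Up to a rescaling of the variable and the order of $A_1$ and $A_2$, the iterations of the convergent frugal schemes with lifting $1$ are exactly*
$$\left\lfloor\begin{array}{l}x_{1,n}=J_{\gamma A_1}z_n\\ x_{2,n}=J_{\gamma A_2}\big(2x_{1,n}-z_n-\gamma\sum_jB_jx_{1,n}\big)\\ z_{n+1}=z_n+\lambda(x_{2,n}-x_{1,n}),\end{array}\right.\qquad\text{where}\quad\gamma>0,\quad0<\lambda<2-\frac{\gamma\ell}{2}.\tag{19}$$

*Proof.* Set $L=(e_1-e_2)(e_1-e_2)^\top$. By (3), $q_j=e_1$, $h_j=e_2$, and $W=\omega L$ with $\omega\neq0$. Suppose that $W\succcurlyeq0$ and $M\succcurlyeq0$. Since $\mathbf 1^\top M\mathbf 1=0$, we get $(K+K^\top)\mathbf 1=M\mathbf 1=0$. Thus $\gamma_1=\gamma_2=:\gamma$ and $K_{21}=-2/\gamma$. With $z=\gamma y_1$ and $\lambda=\gamma\omega>0$, the scheme is the iteration in (19), and
$$M=\gamma^{-1}(2-\lambda-\gamma\ell/2)L.$$

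If $\lambda<2-\gamma\ell/2$, then $\ker M=\mathbb R\mathbf 1$ and there is no resonance. If $\lambda=2-\gamma\ell/2$, take $x=(1,\mathrm i)$ and $\sigma=1/2+\mathrm i(1/\lambda-1/2)$. Then $|x_1|=|x_2|$, and the first equation of (16) holds for $i=1$. It holds for $i=2$ by (9) with $y=\sigma Wx$, in which all the other terms vanish. Hence there is a resonance. We conclude by Theorem 2. ∎

**Remark 2.** For $p=0$, this is Ryu's uniqueness theorem [19]. The convergence of (19) in the stated range is known [3]. For $A_1=0$ and $p=1$, (19) is the extended forward-backward iteration of [13, Section 4] with the identity metric, and the range implies $\gamma<4\beta_1$. Corollary 2 shows that, when two resolvents are present, no other frugal scheme with one stored vector enlarges this range.

The next example shows that nonexpansiveness cannot be strengthened to averagedness with a fixed constant $\alpha<1$.

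**Example 1.** Let $m=3$, $p=0$, and
$$K=\begin{pmatrix}1&0&0\\-1&1&0\\-1&-1&1\end{pmatrix},\qquad W=\frac14\begin{pmatrix}4&-2&-2\\-2&7&-5\\-2&-5&7\end{pmatrix}.$$
This scheme is convergent. However, for every $\alpha\in\,]0,1[$, there is a problem for which $T$ is not $\alpha$-averaged in any metric.

*Proof.* The eigenvalues of $W$ are $0$, $3/2$, and $3$, and $M=vv^\top/4$ with $v=(2,-1,-1)$. In a resonance, $2x_1=x_2+x_3$, so that $(Wx)_1=0$. The first equation of (16) gives $x_1=0$. Then $x_3=-x_2$ and $(Wx)_2=3x_2$, and the second equation gives $\|x_2\|^2/2=0$. Thus $x=0$, which is excluded. Theorem 2 yields convergence. Since $(0,1,-1)\in\ker M\smallsetminus\ker W$, the last claim follows from Corollary 1(i). ∎

## 5 Schemes with one additional variable

We now show that minimal lifting is exactly the range in which convergence forces the existence of a metric.

**Theorem 3.** *For all $m\geq2$, $p\geq0$, and $\beta_1,\dots,\beta_p>0$, there is a frugal scheme $\widetilde T$ with lifting $m$ such that the following hold:*

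(i) *The scheme is convergent.*

(ii) *Consider the problem on $\mathbb R$ in which every $A_i$ is the normal cone operator of $[-1,1]$ and every $B_j$ is zero. Then no relaxation $\widetilde T_\lambda$ with $\lambda\in\,]0,1]$ is quasinonexpansive in any norm on $\mathbb R^m$.*

*Proof.* Fix a minimal scheme $T$ such that $W=W^\top\succcurlyeq0$ and $M\succcurlyeq\kappa W$ for some $\kappa>0$. For instance, take $q_j=e_1$, $h_j=e_m$, $W=m\,\mathrm{Id}-\mathbf 1\mathbf 1^\top$, and $K$ lower triangular with $K+K^\top=tW$ and $t$ large.

By (3), $q_{j,m}=0$ for every $j$. Hence all the evaluations in (7) other than $J=J_{\gamma_mA_m}$ can be performed first. They produce $x'(y)=(x_1,\dots,x_{m-1},0)$ and the argument $\rho(y)$ of $J$, both Lipschitz functions of $y$. With $w=We_m$, we have
$$Ty=y-Wx'(y)-wJ\rho(y).$$
Let $\theta\geq1$ and define $\widetilde T\colon(r_n,c_n)\mapsto(r_{n+1},c_{n+1})$ on $\mathcal H\times\mathcal Y\simeq\mathcal H^m$ by
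$$\left\lfloor\begin{array}{l}a_n=Jr_n\\ y_n=c_n-\theta wa_n\\ r_{n+1}=r_n+\theta^{-1}\big(\rho(y_n)-r_n\big)\\ c_{n+1}=c_n-wa_n-Wx'(y_n),\end{array}\right.\tag{20}$$
with output $a_n$. This scheme is frugal. Its fixed points are the pairs $(\rho(y),\,y+\theta wJ\rho(y))$ with $y\in\operatorname{Fix}T$, so it is consistent.

(i): Consider a solvable problem. Set $g_n=(r_n-a_n)/\gamma_m\in A_ma_n$ and
$$\tilde a_n=\theta a_{n+1}-(\theta-1)a_n,\qquad\tilde g_n=\theta g_{n+1}-(\theta-1)g_n.$$
Then (20) gives
$$\rho(y_n)=\tilde a_n+\gamma_m\tilde g_n\quad\text{and}\quad y_{n+1}=y_n-Wx'(y_n)-w\tilde a_n.\tag{21}$$
Thus the step from $y_n$ to $y_{n+1}$ satisfies all the relations in (2) with $(x_m,u_m)=(\tilde a_n,\tilde g_n)$, except possibly $u_m\in A_mx_m$.

Let $\bar y\in\operatorname{Fix}T$, with associated triple $(\bar x,\bar u,\bar b)$, and set $\eta_n=\langle a_n-\bar x_m\mid g_n-\bar u_m\rangle\geq0$. We have
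$$\langle\tilde a_n-\bar x_m\mid\tilde g_n-\bar u_m\rangle=\theta\eta_{n+1}-(\theta-1)\eta_n+\theta(\theta-1)\langle a_{n+1}-a_n\mid g_{n+1}-g_n\rangle,$$
and the last term is nonnegative by monotonicity. Hence (9) and $M\succcurlyeq\kappa W$ yield
$$\|y_{n+1}-\bar y\|_{U^{-1}}^2+2\theta\eta_{n+1}\leq\|y_n-\bar y\|_{U^{-1}}^2+2\theta\eta_n-2\eta_n-\kappa\|y_{n+1}-y_n\|_{U^{-1}}^2.$$
It follows that $\eta_n\to0$, that $y_{n+1}-y_n\to0$, and that $\|y_n-\bar y\|_{U^{-1}}$ converges.

The vectors $\delta_n=r_n-\rho(y_n)$ satisfy
$$\delta_{n+1}=(1-1/\theta)\delta_n+\rho(y_n)-\rho(y_{n+1}).$$
Therefore $\delta_n\to0$ and $r_{n+1}-r_n=-\delta_n/\theta\to0$. Consequently $a_n-J\rho(y_n)\to0$ and $\tilde a_n-J\rho(y_n)\to0$, and (21) gives $Ty_n-y_n\to0$. By Lemmas 1 and 5, there is $y\in\operatorname{Fix}T$ such that
$$y_n\rightharpoonup y,\qquad\rho(y_n)\rightharpoonup\rho(y),\qquad J\rho(y_n)\rightharpoonup J\rho(y).$$
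Thus $(r_n,c_n)\rightharpoonup(\rho(y),\,y+\theta wJ\rho(y))\in\operatorname{Fix}\widetilde T$.

(ii): We prove this for large $\theta$. Let $L_0$ and $L_\infty$ be the linear maps obtained from (20), with $B_j=0$, on replacing all the resolvents by $\mathrm{Id}$ and by $0$, respectively. In the given problem, every resolvent is the projector onto $[-1,1]$. Hence $\widetilde T=L_0$ near $0$, and $\widetilde T-L_\infty$ is bounded.

Suppose that $\widetilde T_\lambda$ is quasinonexpansive in some norm. Since $0$ is a fixed point, scaling shows that $(L_0)_\lambda$ and $(L_\infty)_\lambda$ have operator norm at most $1$. Here $c_m$ denotes the last coordinate of $c\in\mathcal Y$, and
$$(L_\infty)_\lambda(r,c)=\big(r+\lambda\theta^{-1}(\gamma_mc_m-r),\,c\big).$$
The powers of this map converge to the projection $\Pi\colon(r,c)\mapsto(\gamma_mc_m,c)$. Therefore $\Pi(L_0)_\lambda$ has norm at most $1$ on the $(m-1)$-dimensional space $\operatorname{ran}\Pi$, and its trace there is at most $m-1$.

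Let $K'$ be the leading $(m-1)\times(m-1)$ block of $K$. For $y\in\mathbb R^m$, let $y'$ consist of the first $m-1$ coordinates of $y$, and set $Py=((K')^{-1}y',0)$. In the coordinate $c$, the restriction of $\Pi(L_0)_\lambda$ to $\operatorname{ran}\Pi$ is
$$c\mapsto c+\lambda\big(\theta\gamma_mc_mWPw-\gamma_mc_mw-WPc\big).$$
Its trace is
$$m-1+\lambda\big(\theta\gamma_m\,w'^\top(K')^{-1}w'-\chi\big),\tag{22}$$
where $\chi$ depends neither on $\theta$ nor on $\lambda$. Since $w\neq0$ and $\mathbf 1^\top w=0$, we have $w'\neq0$. Since $K+K^\top\succcurlyeq W$ and $\ker W=\mathbb R\mathbf 1$, the matrix $K'+K'^\top$ is positive definite. Hence $w'^\top(K')^{-1}w'>0$. For $\theta$ large, (22) thus exceeds $m-1$ for every $\lambda\in\,]0,1]$, a contradiction. ∎

**Example 2.** Let $m=2$ and $p=0$, and let $T$ be the Douglas–Rachford scheme (19) with $\gamma=\lambda=1$. With $c_n=(z_n,-z_n)$, (20) becomes
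$$\left\lfloor\begin{array}{l}a_n=J_{A_2}r_n\\ x_n=J_{A_1}(z_n+\theta a_n)\\ r_{n+1}=r_n-a_n+\theta^{-1}(2x_n-z_n-r_n)\\ z_{n+1}=z_n+a_n-x_n.\end{array}\right.$$
The trace (22) equals $1+\lambda(\theta-2)$. Both conclusions of Theorem 3 therefore hold for every $\theta>2$.

**Remark 3.** The proof of Theorem 3(i) uses the monotonicity of $A_m$ between consecutive iterates, and not only between an iterate and a solution. This is the idea behind the dynamic multipliers of control theory [14, 22]. Theorems 1 and 2 show that, with minimal lifting, it cannot yield a convergent scheme that fails to be nonexpansive in the metric $U^{-1}$.

**Remark 4.** The necessity statements concern fixed scalar coefficients and arbitrary maximally monotone operators. They do not cover coefficients that are operators or that vary with $n$. They are false when only subdifferentials are admitted, since variants of Douglas–Rachford splitting with two different step sizes then converge [17].

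## References

1. A. Åkerman, E. Chenchene, P. Giselsson, E. Naldi, Splitting the forward-backward algorithm: a full characterization, arXiv:2504.10999 (2025).
2. A. Al Ahmadieh, C. Vinzant, Determinantal representations and the image of the principal minor map, *Int. Math. Res. Not.* (2024).
3. F. J. Aragón-Artacho, D. Torregrosa-Belén, A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes, *Set-Valued Var. Anal.* 30 (2022).
4. R. L. Bassett, P. Barkley, Optimal design of resolvent splitting algorithms, arXiv:2407.16159 (2024).
5. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).
6. P. Brändén, Polynomials with the half-plane property and matroid theory, *Adv. Math.* 216 (2007).
7. K. Bredies, E. Chenchene, E. Naldi, Graph and distributed extensions of the Douglas–Rachford method, *SIAM J. Optim.* 34 (2024).
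8. L. Briceño-Arias, F. Roldán, A. Taylor, Douglas–Rachford algorithm with relaxed resolvents, arXiv:2611.21377 (2026).
9. P. J. Brockwell, R. A. Davis, *Time Series: Theory and Methods*, 2nd ed., Springer (1991).
10. P. L. Combettes, B. C. Vũ, Variable metric forward-backward splitting with applications to monotone inclusions in duality, *Optimization* 63 (2014).
11. P. L. Combettes, I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, *J. Math. Anal. Appl.* 425 (2015).
12. D. Davis, W. Yin, A three-operator splitting scheme and its optimization applications, *Set-Valued Var. Anal.* 25 (2017).
13. L. E. Glaudin, Variable metric algorithms driven by averaged operators, arXiv preprint (2018).
14. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).
15. Y. Malitsky, M. K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, *Math. Program.* 201 (2023).
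16. M. Morin, S. Banert, P. Giselsson, Frugal splitting operators: representation, minimal lifting, and convergence, *SIAM J. Optim.* 34 (2024).
17. M. Nilsson, A. Åkerman, P. Giselsson, Extending Douglas–Rachford splitting for convex optimization, preprint (2025).
18. A. Packard, J. Doyle, The complex structured singular value, *Automatica* 29 (1993).
19. E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, *Math. Program.* 182 (2020).
20. M. Santamaria, Sharp convergence of extended Douglas–Rachford splitting with variable relaxation, arXiv:2611.29137 (2026).
21. M. K. Tam, Frugal and decentralised resolvent splittings defined by nonexpansive operators, *Optim. Lett.* 18 (2024).
22. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).
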